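# Computing the Likelihood of Additive Matérn Gaussian Processes in Nearly Linear Time on Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Chen and Ding proposed $O(n\log n)$ algorithms for the posterior and log-likelihood of additive Matérn Gaussian processes (GPs) with half-integer smoothness $\nu$. Their count assumes that few back-fitting sweeps and few trace probes suffice, and it carries no error bound. We prove nearly linear bounds, with error guarantees, for every design and every real $\nu\ge1/2$. For fixed dimension and noise level, the log-likelihood and its gradient can be computed to *absolute* error $\epsilon$ in $\tilde O(n+n^{1/2+1/(2\nu+1)}/\epsilon^2)$ time. The main tool is a multilevel trace estimator whose levels are subsamples of the observations. For half-integer $\nu$ and sorted coordinates, the posterior takes only $O(n)$ time, and so does the log-likelihood when $\nu\ge3/2$. The preparation needed to evaluate the variance anywhere in $O(\log n)$ time, to fixed relative error, drops from $O(n^2)$ to $O(n)$. We also apply the results to Bayesian optimization.

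## 1 Introduction

An additive GP models a function of $D$ variables by a sum of $D$ one-dimensional GPs. With half-integer Matérn kernels, each summand can be handled in linear time through its state-space form (Hartikainen and Särkkä 2010) or through kernel packets (Chen et al. 2022). Zou, Chen and Ding (2023) combined kernel packets with back-fitting and stochastic trace estimation. Their main result is that the posterior mean, the variance at a given point, the log-likelihood and their gradients cost $O(n\log n)$. Fast variance queries at arbitrary points need a further $O(n^2)$ preparation.

That result is conditional on the numbers of iterations and probes. Zou and Ding (2024) later showed that back-fitting can converge as slowly as $(1-O(1/n))^t$ in $t$ sweeps. Their Kernel Multigrid method solves the linear systems in $O(\log n)$ iterations under a condition on its inducing-point approximation. Other nearly linear methods need grid-structured designs (Højlund et al. 2026), or compute a truncated Fourier regression estimator (Doumèche et al. 2025).

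The log-likelihood is the main difficulty, because likelihood ratios require a small absolute error. Consider $\nu=1/2$, the kernel used in the experiments of Zou, Chen and Ding. On a well-spread design, about $\sqrt n$ eigenvalues exceed the noise level. A Cholesky factorization of that size costs $n^{3/2}$, and a plain trace estimator needs about $\sqrt n$ probes of cost $n$ each. Inducing points (Burt et al. 2019) and trace estimators with low-rank preconditioners (Wenger et al. 2022, Cortinovis and Toni 2026) face these same costs. We know of no earlier nearly linear guarantee in this case.

In this study, we give such a guarantee for all designs and all real $\nu\ge1/2$. A subsample with $\rho$ times as many points as the effective dimension leaves a remainder whose probe variance is proportional to $1/\rho$. A probe on that subsample has cost proportional to $\rho$. We therefore spend many probes on small subsamples and few on large ones. This requires a solver that works on a subsample in far less than $n$ time, which we also construct.

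Several ideas come from earlier work:

- Multilevel Monte Carlo (Giles 2008) was applied to traces by Frommer et al. (2021), with multigrid levels, and by Hallman and Troester (2021), with polynomial degrees.
- Leverage sampling and randomized score estimation follow Spielman and Srivastava (2011), Cohen et al. (2015) and Rudi et al. (2018).
- Durfee et al. (2017) showed that such sampling preserves determinants. Their fast algorithm, like that of Li and Yang (2026), relies on Laplacian structure.
- Our solver is a regularized preconditioning chain in the sense of Dereziński and Sidford (2025), combined with the quadratic Chebyshev recursion of Axelsson and Vassilevski (1989).
- Variances are estimated from posterior draws, as in Papandreou and Yuille (2010).

## 2 Backgrounds

### 2.1 Gaussian Processes

Let $\mathcal G$ be a centered GP with kernel $k$. We observe $y_i=\mathcal G(x_i)+\varepsilon_i$ for $i\le n$, with independent $\varepsilon_i\sim\mathcal N(0,1/w_i)$. The usual model has $w_i=\sigma_y^{-2}$. Write $X=(x_i)$, $Y=(y_i)$, $K=k(X,X)$ and $W=\operatorname{diag}(w)$. For any weights $v\ge0$, put $V=\operatorname{diag}(v)$ and
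$$R_v=V^{1/2}(I+V^{1/2}KV^{1/2})^{-1}V^{1/2},\qquad s_v(x)=k(x,x)-k(x,X)R_vk(X,x).$$
The posterior variance is $s=s_w$. With $\alpha=R_wY$, the posterior mean and the log-likelihood (doubled, without its constant) are
$$\mu(x)=k(x,X)\alpha,\qquad l=-Y^T\alpha-\log\det(I+WK)+\textstyle\sum_i\log w_i. \tag{1}$$

Let $\phi_x=k(\cdot,x)$, and let $\Phi$ evaluate a function of the reproducing kernel Hilbert space on $X$. Then $K=\Phi\Phi^*$. The operator $H_v=I+\Phi^*V\Phi$ has determinant $\det(I+VK)$, and the Woodbury identity gives
$$H_v^{-1}=I-\Phi^*R_v\Phi,\qquad R_v=V-V\Phi H_v^{-1}\Phi^*V,\qquad s_v(x)=\langle\phi_x,H_v^{-1}\phi_x\rangle. \tag{2}$$
Traces and determinants are taken on the span of the $\phi_{x_i}$. The *leverage scores* and the *effective dimension* are
$$\tau_i(v)=v_is_v(x_i),\qquad m(v)=\textstyle\sum_i\tau_i(v)=\operatorname{tr}(R_vK)=\operatorname{tr}(I-H_v^{-1}).$$

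### 2.2 Bayesian Optimization

GP-UCB (Srinivas et al. 2010) samples next at a maximizer of $\mu(x)+\sqrt{\beta s(x)}$. The search for this maximizer chooses its query points adaptively. We therefore want error bounds that hold at all $x$ simultaneously.

## 3 Additive Gaussian Processes

On $[0,1]^D$, let
$$k(x,x')=\sum_{d=1}^Dk_d(x_d,x_d'),\qquad k_d(t,t')=\mathcal M_\nu(\omega_d|t-t'|),\qquad \mathcal M_\nu(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}r^\nu\mathcal K_\nu(r),$$
where $\mathcal K_\nu$ is the modified Bessel function. The scales $\omega_d$ lie in a fixed compact subinterval of $(0,\infty)$. Constants may depend on this interval and on $\nu$. The design is arbitrary and may contain ties. Define
$$N=\max\Big(2,\sum_iw_i\Big),\qquad \gamma=\frac1{2\nu+1},\qquad \bar\gamma=\max(\gamma,\tfrac12).$$

Like Zou, Chen and Ding, we count exact operations on real numbers. Elementary functions, rounding, and uniform or Gaussian draws have unit cost. The symbol $\tilde O$ hides polynomials in the logarithms of $n,D,N,1/\epsilon,1/\delta$ and $2+\|W^{1/2}Y\|$. For unequal weights, $\sigma_y$ denotes a common factor in the noise standard deviations.

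**Theorem 1.** *Let $\nu>0$ and $\epsilon,\delta\in(0,1/2]$. For every $X$, $Y$ and $w$, randomized algorithms achieve the following with probability at least $1-\delta$.*

*(a) The values $l$, $\partial l/\partial\omega_1,\dots,\partial l/\partial\omega_D$ and $\partial l/\partial\log\sigma_y$ are computed to absolute error $\epsilon$ in time*
$$\tilde O\big(Dn+D^3N^{\gamma+\bar\gamma}/\epsilon^2\big).$$

*(b) In time $\tilde O(Dn+D^2N^{\bar\gamma})$ we obtain a function $\hat\mu$ with $\sup_x|\hat\mu(x)-\mu(x)|\le\epsilon$, and the variance at a given point to relative error $\epsilon$. If $\nu\ge1/2$, the corresponding partial derivatives in $x$ are obtained to absolute error $\epsilon$ at the same cost. For $\nu=1/2$ these derivatives are one-sided.*

*(c) In time $\tilde O((D^2n+D^3N^{\bar\gamma})/\epsilon^2)$ we obtain a function $\hat s$ with $|\hat s(x)-s(x)|\le\epsilon s(x)$ for all $x\in[0,1]^D$.*

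*Evaluating $\hat\mu$ costs $\tilde O(D)$, and evaluating $\hat s$ costs $\tilde O(D^2/\epsilon^2)$. For half-integer $\nu$, these costs are $O(D\log 2n)$ and $O(D^2\epsilon^{-2}\log(n/\delta))$, including the gradients of $\hat\mu$ and $\hat s$.*

For fixed $D$ and $\nu\ge1/2$, part (a) is nearly linear at any fixed noise level. Parts (b) and (c) remain nearly linear down to $\sigma_y^2=1/n$. The next theorem removes the logarithmic factors.

**Theorem 2.** *Fix $D$, $\sigma_y$ and a half-integer $\nu$, and let $w_i=\sigma_y^{-2}$. Suppose that each coordinate has been sorted and that $\|Y\|\le n^{O(1)}$. With probability $1-o(1)$, uniformly over the data, the following parts of Theorem 1 take $O(n)$ time:*

- *part (a) with $\epsilon=n^{-c}$, if $\nu\ge3/2$ and $0<c<(2\nu-1)/(8\nu+4)$ is fixed;*
- *part (b) with $\epsilon=n^{-c}$, for every fixed $c>0$;*
- *part (c) with any $\epsilon\ge n^{-c}$, if $0<c<\nu/(4\nu+2)$ is fixed. A query then costs $O(\epsilon^{-2}\log n)$.*

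All proofs are in the Appendix. The next two sections describe the algorithms.

## 4 Sparse Factorization

### 4.1 Covariance Matrix

Call a kernel on $[0,1]$ *$b$-sparse* if, for every finite nonempty $U\subset[0,1]$, its GP has a representation
$$f(t)=\psi(t)^TFz+e(t) \tag{3}$$
with the following properties:

- $z$ is standard normal of dimension at most $b|U|$, and $F$ is square.
- $e$ is a centered GP that is independent of $z$ and vanishes on $U$.
- $\psi(t)$ has at most $b$ nonzero entries.
- After $O(b|U|\log(2b|U|))$ preparation, products with $F$ and $F^T$ cost $O(b|U|)$. Computing $\psi(t)$ and $\operatorname{Var}e(t)$ costs $O(b\log(2b|U|))$.

The covariance between any $t$ and any $u\in U$ is then $\psi(t)^TFF^T\psi(u)$.

**Lemma 3.** *For half-integer $\nu$, the kernel $k_d$ is $(2\nu+1)$-sparse, and kernel products and prior draws on a sorted set $U$ cost $O(|U|)$. For any $\nu>0$ and $\eta\in(0,1/2]$, there is an $O(\log^4(1/\eta))$-sparse kernel uniformly within $\eta$ of $k_d$.*

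### 4.2 Derivative of Covariance Matrix

Let $k_d^+(t,t')=\mathcal M_{\nu+1}(\omega_d|t-t'|)$. Denote the covariance matrices of $k_d$ and $k_d^+$ on the data by $K_d$ and $K_d^+$.

**Lemma 4.** *We have $\omega_d\,\partial k_d/\partial\omega_d=2\nu(k_d-k_d^+)$ and $K_d^+\preceq c_+K_d$, where $c_+=1+1/(2\nu)$. The approximations of $k_d$ and $k_d^+$ in Lemma 3 can be chosen to satisfy this inequality with $1\le c_+=O(\log(1/\eta))$.*

Differentiating (1) now gives
$$\frac{\partial l}{\partial\omega_d}=\frac{2\nu}{\omega_d}\Big[\alpha^T(K_d-K_d^+)\alpha-\operatorname{tr}(R_wK_d)+\operatorname{tr}(R_wK_d^+)\Big],\quad
\frac{\partial l}{\partial\log\sigma_y}=2\big[\alpha^TW^{-1}\alpha-n+m(w)\big]. \tag{4}$$

When $\nu$ is not a half-integer, Sections 4.3 and 5 work with the approximating kernels, for some $\eta\le1/(nN)$ with $\log(1/\eta)=\tilde O(1)$. Appendix F accounts for the resulting error. In all cases $k(x,x)\le2D$, and a kernel product or a prior draw on a subset $U$ of the data costs $\tilde O(D|U|)$.

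### 4.3 Subsampling the Observations

**Lemma 5.** *For every design and $0<t\le1$, we have $m(tw)\le CD\min\{tN,(tN)^\gamma\}$.*

Suppose we have scores $u_i\ge\tau_i(v)$. To *subsample $v$ at rate $\rho$*, put $\pi_i=\min(1,\rho u_i)$. Independently for each $i$ with $v_i>0$, set $v_i'=v_i/\pi_i$ with probability $\pi_i$. All other entries of $v'$ are zero.

**Lemma 6.** *Let $\Delta=H_v^{-1/2}H_{v'}H_v^{-1/2}-I$, $\mathcal E=\{\|\Delta\|\le1/2\}$ and $m=m(v)$.*

*(i) $\mathbb P(\|\Delta\|>t)\le2ne^{-\rho t^2/3}$ for $0<t\le1$.*

*(ii) $\mathbb E\,1_{\mathcal E}\|K^{1/2}(R_{v'}-R_v)K^{1/2}\|_F^2\le4m/\rho$.*

*(iii) If $0\preceq C\preceq K$, then both $\mathbb E\,1_{\mathcal E}|\operatorname{tr}((R_{v'}-R_v)C)|$ and $\mathbb E\,1_{\mathcal E}|\log\det H_{v'}-\log\det H_v|$ are at most $\sqrt{m/\rho}+2m/\rho$.*

## 5 Fast Computation

### 5.1 Training

#### 5.1.1 Matrix Inverse

Put $L=\lceil\log_4(2DN)\rceil$ and $A_j=H_{4^{-j}w}$. Then $A_j\preceq A_{j-1}\preceq4A_j$ and $I\preceq A_L\preceq2I$. We will build self-adjoint operators $B_j$ with
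$$a_jA_j^{-1}\preceq B_j\preceq A_j^{-1}. \tag{5}$$
For weights $v$ with $\frac14A_j\preceq H_v\preceq8A_j$ and a tolerance $\zeta\in(0,1/2]$, Richardson iteration gives
$$Z=\frac18\sum_{i=0}^{J-1}\Big(I-\frac18B_jH_v\Big)^iB_j,\qquad J=\lceil32a_j^{-1}\log(1/\zeta)\rceil,\qquad \hat R_v=V-V\Phi Z\Phi^*V. \tag{6}$$
From a prior draw $f$ and an independent $z'\sim\mathcal N(0,I)$, we form the approximate centered posterior draw
$$g=f-Z\Phi^*\big(Vf(X)+V^{1/2}z'\big). \tag{7}$$

**Algorithm 1 (preconditioners and scores).** Set $\kappa=e^{1/L}$, $\delta'=\delta/(3L+3)$, $B_L=I/2$ and $a_L=1/2$. For $j=L,L-1,\dots,0$:

1. Generate $O(\log(n/\delta'))$ independent draws (7), with $v=4^{-j}w$ and $\zeta^{-2}=3(1+2DN)$. Let $\hat s_i^{(j)}$ be twice their mean square at $x_i$. Stop if $j=0$.
2. Subsample $4^{1-j}w$ at rate $12L^2\log(2n/\delta')$, with scores $2\cdot4^{1-j}w_i\hat s_i^{(j)}$. Denote the result by $v'$, and put $\tilde A_{j-1}=H_{v'}$.
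3. With $h=a_j/(4\kappa^2)$ and $\theta=1/(4\kappa(1+h))$, define
$$B_{j-1}=\frac4\kappa\big(\theta B_j-\theta^2B_j\tilde A_{j-1}B_j\big),\qquad a_{j-1}=\frac{a_j}{\kappa^4(1+h)^2}.$$

These operators are never formed as matrices. We say that an operator *lives on* a subset $U$ of the data if it equals $cI+\Phi_U^*C\Phi_U$, where $\Phi_U$ evaluates on $U$. Applying it means computing $C\Phi_Uu$ from the values $\Phi_Uu$.

**Theorem 7.** *With probability at least $1-\delta$, Algorithm 1 takes $\tilde O(Dn+D^2N^{\bar\gamma})$ time and has the following properties for every $t\in(0,1]$.*

*(i) It supplies, in $O(n+L)$ time, scores with $\tau_i(tw)\le u_i\le32\tau_i(tw)$.*

*(ii) If $\frac12H_{tw}\preceq H_v\preceq2H_{tw}$, then (6), with an index $j$ determined by $t$, satisfies*
$$(1-\zeta)H_v^{-1}\preceq Z\preceq H_v^{-1},\qquad R_v\preceq\hat R_v\preceq R_v+\zeta V.$$
*Applying $Z$ or $\hat R_v$ costs $\tilde O\big((D|\operatorname{supp}v|+D^2N^{\bar\gamma})\log(1/\zeta)\big)$.*

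The cost in (ii) has no term proportional to $n$. At $\nu=1/2$, each level doubles the number of recursive calls and halves the bound on the subsample size.

#### 5.1.2 Matrix Determinant and Trace

Let $(C_1,\dots,C_D)$ be either $(K_d)_d$ or $(K_d^+)_d$, and put $C_0=\sum_{d\ge1}C_d\preceq c_+K$. By Lemma 5, there is $M=O(DN^\gamma)$ with $M\ge\max(1,m(tw))$ for all $t\le1$.

**Algorithm 2 (the traces $\operatorname{tr}(R_{tw}C_d)$ for $d=0,\dots,D$).** Set $P=\lceil\log_2(10^4c_+^2M/\epsilon^2)\rceil$ and $\zeta=\epsilon/(400(P+1)c_+DN)$.

1. For $p=0,\dots,P$, subsample $tw$ at rate $\rho_p=12\cdot2^p\log(40n(P+1))$, using the scores of Theorem 7. Call the result $v^p$. Put $\hat R_p=\hat R_{v^p}$, $v^{-1}=0$ and $\hat R_{-1}=0$.
2. At level $p$, repeat the following $q_p=(P+1)2^{P-p}$ times. Draw independent $f_d\sim\mathcal N(0,C_d)$, $1\le d\le D$, only on $\operatorname{supp}v^p\cup\operatorname{supp}v^{p-1}$. With $f_0=\sum_{d\ge1}f_d$, record $f_d^T(\hat R_p-\hat R_{p-1})f_0$ for $d=0,\dots,D$.
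3. Average the records within each level, and add the averages over the levels.

**Theorem 8.** *Suppose Algorithm 1 has succeeded. With probability at least $1-\delta$, the medians of $O(\log(D/\delta))$ runs of Algorithm 2 give all $D+1$ traces to absolute error $\epsilon$. Stopping any run that exceeds ten times the bound on its expected cost, the total time is $\tilde O(n+D^3N^{\gamma+\bar\gamma}/\epsilon^2)$.*

This gives the traces in (4). The determinant reduces to the same traces through
$$\log\det(I+WK)=\int_{\mathbb R}\big(1-t(y)\big)\,m\big(t(y)w\big)\,dy,\qquad t(y)=\frac1{1+e^y}. \tag{8}$$
Appendix F shows that $\tilde O(1)$ quadrature nodes suffice.

### 5.2 Prediction

Apply (3) in each coordinate, with $U$ the set of observed values. Stack the vectors $\psi$ and $z$, make $F$ block diagonal, and add the remainders $e$. With $\hat\alpha=\hat R_wY$, put
$$\hat\mu(x)=k(x,X)\hat\alpha=\psi(x)^T\Big[FF^T\sum_i\hat\alpha_i\psi(x_i)\Big].$$
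The bracket is stored, so a query is one sparse inner product.

The term subtracted in (7) is also a combination of the $\phi_{x_i}$. Hence $g(x)=\psi(x)^T\xi+e(x)$, where $\xi$ is a computable Gaussian vector independent of $e$. From $r=O(\epsilon^{-2}Db\log(n/\delta))$ independent copies with $v=w$, define
$$\hat s(x)=\frac1r\sum_{a=1}^r\big(\psi(x)^T\xi_a\big)^2+\operatorname{Var}e(x). \tag{9}$$

### 5.3 Summary

The table assumes fixed $D$ and $\sigma_y$ and sorted coordinates. Variance errors are relative, and all other errors are absolute.

| Quantity | Zou, Chen and Ding (no error bound) | $\nu=\frac12$ | $\nu=\frac32,\frac52,\dots$ | Any $\nu\ge\frac12$, error $\epsilon$ |
|---|---|---|---|---|
| Mean, one variance, gradients | $O(n\log n)$ | $O(n)$, error $n^{-c}$ | $O(n)$, error $n^{-c}$ | $\tilde O(n)$ |
| Preparing all variances | $O(n^2)$ | $O(n)$, error $n^{-1/9}$ | $O(n)$, error $n^{-1/9}$ | $\tilde O(n/\epsilon^2)$ |
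| Log-likelihood and gradient | $O(n\log n)$ | $\tilde O(n/\epsilon^2)$, error $\epsilon$ | $O(n)$, error $n^{-1/9}$ | $\tilde O(n+n^{1/2+\gamma}/\epsilon^2)$ |

## 6 Application to Bayesian Optimization

We combine Theorem 1 with the replication rule of Calandriello et al. (2022). Let $\mathcal X\subset[0,1]^D$ be finite, let $T\ge2$ be the sampling budget, and put $\beta=2\log(|\mathcal X|T/\delta)$. Repeat the following epoch until the budget is spent:

1. Compute $\hat\mu$ with error $1/T$ and $\hat s$ with relative error $1/2$, with total failure probability $\delta/T$.
2. Choose $x\in\mathcal X$ maximizing $\hat\mu(x)+\sqrt{2\beta\hat s(x)}$.
3. Sample $r=\lceil\sigma_y^2/\hat s(x)\rceil$ times at $x$. Store the average as one observation of weight $r/\sigma_y^2$.

**Theorem 9.** *Fix $D$, the hyperparameters and $\nu\ge1/2$, and let $\mathcal G$ be drawn from the prior. With probability at least $1-3\delta$, the cumulative regret on $\mathcal X$ is $O(\sqrt\beta\,T^{(\nu+1)/(2\nu+1)})$, and all executions of step 1 together cost $\tilde O(T^{1/2+\gamma})$.*

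This is the usual GP-UCB regret bound, with nearly linear total cost for the posterior updates. The cost of the maximization in step 2 is not included.

## 7 Conclusion

For every design and every $\nu\ge1/2$, the posterior, the log-likelihood and their gradients can be computed in nearly linear time with a proved error bound.

The results have several limits. At $\nu=1/2$, the likelihood bound contains a power of $\log n$ rather than a single logarithm. For $\nu<1/2$ it is $\tilde O(n^{2/(2\nu+1)}/\epsilon^2)$, which is superlinear. Parts (a) and (c) of Theorem 1 depend polynomially on $1/\epsilon$, so low-rank methods can be preferable for smooth kernels at high accuracy. Part (c) bounds the error of $\hat s$ but not of its gradient. Finally, we have not studied rounding errors or run numerical experiments.

## References

Axelsson, O., P. Vassilevski. 1989. Algebraic multilevel preconditioning methods I. *Numer. Math.* 56.

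Beylkin, G., L. Monzón. 2010. Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.* 28.

Burt, D., C. Rasmussen, M. van der Wilk. 2019. Rates of convergence for sparse variational Gaussian process regression. *ICML*.

Calandriello, D., L. Carratino, A. Lazaric, M. Valko, L. Rosasco. 2022. Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. *ICML*.

Chen, H., L. Ding, R. Tuo. 2022. Kernel packet: An exact and scalable algorithm for Gaussian process regression with Matérn correlations. arXiv:2203.03116.

Cohen, M., Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. 2015. Uniform sampling for matrix approximation. *ITCS*.

Cortinovis, A., D. Toni. 2026. Detecting when one probe vector is enough for preconditioned log-determinant approximation. arXiv:2601.05778.

Davidson, K., S. Szarek. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

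Dereziński, M., A. Sidford. 2025. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.

Doumèche, N., F. Bach, G. Biau, C. Boyer. 2025. Fast kernel methods: Sobolev, physics-informed, and additive models. arXiv:2509.02649.

Durfee, D., J. Peebles, R. Peng, A. Rao. 2017. Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees. *FOCS*.

Frommer, A., M. Nasr Khalil, G. Ramirez-Hidalgo. 2021. A multilevel approach to variance reduction in the stochastic estimation of the trace of a matrix. arXiv:2108.11281.

Giles, M. 2008. Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

Hallman, E., D. Troester. 2021. A multilevel approach to stochastic trace estimation. arXiv:2103.10516.

Hartikainen, J., S. Särkkä. 2010. Kalman filtering and smoothing solutions to temporal Gaussian process regression models. *IEEE MLSP*.

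Højlund, M., A. Lykke-Møller, H. Moss, O. Christiansen. 2026. Don't get your Kroneckers in a twist: Gaussian processes on high-dimensional incomplete grids. arXiv:2605.08036.

Li, R.-H., Y. Yang. 2026. An $m+n^{3/2}$ algorithm for counting spanning trees by $\ell_1$-regularized resistance. arXiv:2609.03574.

Papandreou, G., A. Yuille. 2010. Gaussian sampling by local perturbations. *NeurIPS*.

Rudi, A., D. Calandriello, L. Carratino, L. Rosasco. 2018. On fast leverage score sampling and optimal learning. arXiv:1810.13258.

Spielman, D., N. Srivastava. 2011. Graph sparsification by effective resistances. *SIAM J. Comput.* 40.

Srinivas, N., A. Krause, S. Kakade, M. Seeger. 2010. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

Trefethen, L., J. Weideman. 2014. The exponentially convergent trapezoidal rule. *SIAM Rev.* 56.

Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

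Wenger, J., G. Pleiss, P. Hennig, J. Cunningham, J. Gardner. 2022. Preconditioning for scalable Gaussian process hyperparameter optimization. *ICML*.

Zou, L., H. Chen, L. Ding. 2023. Representing additive Gaussian processes by sparse matrices. arXiv:2305.00324.

Zou, L., L. Ding. 2024. Kernel Multigrid: Accelerate back-fitting via sparse Gaussian process regression. arXiv:2403.13300.

## Appendix

We use three published estimates.

**(T)** (Trefethen and Weideman 2014, Theorem 5.1.) Suppose a function is analytic for $|\operatorname{Im}y|<1$, decays uniformly there, and has $L^1$ norm at most $A$ on each horizontal line. Then the trapezoidal rule on $\mathbb R$ with step $1/\Lambda$ has error at most $2A/(e^{2\pi\Lambda}-1)$.

**(B)** (Tropp 2012, Theorem 1.4.) Let $S_i$ be independent, centered, symmetric matrices of order at most $n$, with $\|S_i\|\le a$ and $\|\sum\mathbb ES_i^2\|\le\sigma^2$. Then $\mathbb P(\|\sum S_i\|\ge t)\le2n\exp(-t^2/(2\sigma^2+2at/3))$.

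**(G)** (Davidson and Szarek 2001, Theorem II.13.) For $r\ge q$, the singular values of an $r\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt r$ with probability at least $1-2e^{-t^2/2}$.

### A Proofs of Lemmas 3 and 4

*Half-integer $\nu$.* Put $q=\nu+1/2$. The state $(f,f',\dots,f^{(q-1)})$ is a Gauss–Markov process (Hartikainen and Särkkä 2010). Its values at the sorted distinct points of $U$ follow a linear recursion with independent Gaussian innovations. This recursion defines $F$, and both $F$ and $F^T$ can be applied in $O(|U|)$ time.

Let $\psi(t)^TFz$ be the conditional mean of $f(t)$ given these states, and let $e(t)$ be the residual. By the Markov property, at most two neighboring states enter, so $b=2q$. Their covariance matrix is invertible because the spectral density is positive. Its entries are polynomials times exponentials. After a binary search, $\psi(t)$, $\operatorname{Var}e(t)$ and their one-sided derivatives therefore cost $O(1)$. For $t\in U$, $\psi(t)$ is a coordinate vector.

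*The derivative.* We use the standard representation
$$\mathcal M_\nu(r)=\frac1{\Gamma(\nu)}\int_{\mathbb R}\exp\big(\nu y-e^y-r^2e^{-y}/4\big)\,dy. \tag{10}$$
Put $r=\omega|t-t'|$, replace $y$ by $y+2\log\omega$, and differentiate in $\omega$. This gives the identity in Lemma 4. The ratio of the spectral densities of $k_d^+$ and $k_d$ at frequency $\lambda$ is $(1+\frac1{2\nu})\omega_d^2/(\omega_d^2+\lambda^2)$. This gives the inequality.

*General $\nu$.* We discretize (10) in the manner of Beylkin and Monzón (2010). Let $\Lambda=\lceil\log(C/\eta)\rceil$ with $C$ large. For $|\operatorname{Im}y|<1$, the integrand is bounded by $\exp(\nu\operatorname{Re}y-e^{\operatorname{Re}y}/2)$. By (T), summing over $y\in\Lambda^{-1}\mathbb Z$ has error $O(e^{-\Lambda})$, uniformly in $r$. Dropping the nodes outside $[-\Lambda/\nu,\log(2\Lambda)]$ adds an error of the same order.

There remain $O(\Lambda^2)$ terms $c_ye^{-(a-a')^2/2}$, where
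$$c_y=\frac{e^{\nu y-e^y}}{\Lambda\Gamma(\nu)},\qquad \sum_yc_y=O(1),\qquad (a,a')=\frac{\omega e^{-y/2}}{\sqrt2}(t,t').$$
Next, apply (T) to
$$e^{-(a-a')^2/2}=\sqrt{2/\pi}\int e^{-(a-u)^2}e^{-(a'-u)^2}\,du,$$
and set each factor to zero where it is below $e^{-\Lambda}$. Both steps have error $O(e^{-\Lambda})$. The resulting kernel is $\sum_{y,u}\varphi_{y,u}(t)\varphi_{y,u}(t')$, with
$$\varphi_{y,u}(t)=\big(c_y\sqrt{2/\pi}/\Lambda\big)^{1/2}e^{-(a-u)^2}\,1\{|a-u|\le\sqrt\Lambda\},\qquad u\in\Lambda^{-1}\mathbb Z.$$

At any $t$, at most $O(\Lambda^4)$ features are nonzero, and they can be listed directly. Let $\psi$ collect the features that are nonzero somewhere on $U$, indexed by a search tree. Take $F=I$, and let the remaining features generate $e$. This gives (3).

For $\nu+1$, the same nodes work with weights $c_ye^y/\nu\le(2\Lambda/\nu)c_y$. This proves the last claim of Lemma 4. ∎

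### B Proof of Lemma 5

First take the exact kernel. We always have $m(tw)\le t\operatorname{tr}(WK)\le DtN$, so assume $tN\ge1$.

The kernel $k_d$ is the real inner product of the features $\lambda\mapsto e^{i\lambda x}$ in $L^2(p)$, where the spectral density satisfies $p(\lambda)\le C(1+|\lambda|)^{-2\nu-1}$. Split $[0,1]$ into $Q$ equal cells, and put $q=\lfloor\nu\rfloor+1$. In the cell with center $x_0$, approximate the feature by
$$1\{|\lambda|\le Q\}\,e^{i\lambda x_0}\sum_{j<q}\frac{(i\lambda(x-x_0))^j}{j!}.$$
Since $q>\nu$, the squared error is at most
$$\int_{|\lambda|\le Q}(|\lambda|/Q)^{2q}p(\lambda)\,d\lambda+\int_{|\lambda|>Q}p(\lambda)\,d\lambda\le CQ^{-2\nu}.$$

The approximants span a real space of dimension at most $qQ$. Projecting onto it in each coordinate writes $K$ as a sum of two positive semidefinite matrices. The first has rank at most $DqQ$, and the second has diagonal entries at most $CDQ^{-2\nu}$.

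Now $m(tw)$ is the sum of $\lambda/(1+\lambda)$ over the eigenvalues of $tW^{1/2}KW^{1/2}$. Weyl's inequality gives $m(tw)\le DqQ+CDtNQ^{-2\nu}$. Take $Q=\lceil(tN)^\gamma\rceil$.

Passing to the approximating kernel moves each eigenvalue by at most $tDN\eta$. It therefore changes $m(tw)$ by at most $Dt\le D\min\{tN,(tN)^\gamma\}$. ∎

### C Proof of Lemma 6

Put $z_i=\sqrt{v_i}\,H_v^{-1/2}\phi_{x_i}$. Then $\|z_i\|^2=\tau_i(v)$, $\sum z_iz_i^*\preceq I$, and
$$\Delta=\sum_{v_i>0,\ \pi_i<1}(v_i'/v_i-1)\,z_iz_i^*.$$
For these indices, $\tau_i(v)/\pi_i\le1/\rho$. The summands are independent and centered. Their norms are at most $1/\rho$, and their second moments sum to at most $I/\rho$. So (B) gives (i).

Independence also gives, for any fixed $B$ with $\|B\|\le1$,
$$\mathbb E\|\Delta\|_F^2\le\sum\tau_i(v)^2/\pi_i\le m/\rho,\qquad \mathbb E(\operatorname{tr}B\Delta)^2\le m/\rho, \tag{11}$$
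where the sum runs over the same indices. By (2),
$$\Phi^*(R_{v'}-R_v)\Phi=H_v^{-1/2}\Delta(I+\Delta)^{-1}H_v^{-1/2}.$$
The left side has the Frobenius norm that appears in (ii). On $\mathcal E$, the right side has Frobenius norm at most $2\|\Delta\|_F$. This proves (ii).

If $0\preceq C\preceq\Phi\Phi^*$, then $C=\Phi B'\Phi^*$ for some $0\preceq B'\preceq I$. With $B=H_v^{-1/2}B'H_v^{-1/2}$,
$$\operatorname{tr}((R_{v'}-R_v)C)=\operatorname{tr}(B\Delta)-\operatorname{tr}\big(B\Delta^2(I+\Delta)^{-1}\big).$$
On $\mathcal E$, the last term is at most $2\|\Delta\|_F^2$ in absolute value. Also $|\log\det(I+\Delta)-\operatorname{tr}\Delta|\le\|\Delta\|_F^2$ on $\mathcal E$. Now (11) gives (iii). ∎

### D Proof of Theorem 7

*The solver.* Assume (5) at level $j$, and let $\frac14A_j\preceq H_v\preceq8A_j$. The spectrum of $B_jH_v/8$ lies in $[a_j/32,1]$. The operator $Z$ is self-adjoint, and $ZH_v=I-(I-B_jH_v/8)^J$. Hence $E=H_v^{-1}-Z$ satisfies $0\preceq E\preceq\zeta H_v^{-1}$. By (2),
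$$0\preceq\hat R_v-R_v\preceq\zeta V\Phi H_v^{-1}\Phi^*V\preceq\zeta V.$$

*The draws.* Let $y=Vf(X)+V^{1/2}z'$. If $E=0$, then (7) equals $f-\mathbb E[f\mid y]$, which has variance $s_v$ and is independent of $y$. In general, (7) has the additional term $E\Phi^*y$, with covariance
$$EH_v(H_v-I)E\preceq\zeta^2\|H_v\|H_v^{-1}.$$
Therefore
$$s_v(x)\le\operatorname{Var}g(x)\le(1+\zeta^2\|H_v\|)\,s_v(x). \tag{12}$$

*The scores.* In step 1 of Algorithm 1, the factor in (12) is at most $4/3$. By (G) with $q=1$, all $n$ mean squares lie between $1/2$ and $3/2$ times their expectations, except with probability $\delta'$. Thus $\hat s_i^{(j)}/s_{4^{-j}w}(x_i)\in[1,4]$. Whenever
$$\tfrac12A_j\preceq H_{tw}\preceq4A_j, \tag{13}$$
the scores $u_i=2tw_i\hat s_i^{(j)}$ consequently lie in $[\tau_i(tw),32\tau_i(tw)]$.

Condition (13) holds for $t=4^{1-j}$, as step 2 requires. For a general $t$, it holds with the least $j\le L$ such that $4^{-j}\le t$, or with $j=L$ if there is none. The hypothesis of (ii) then implies $\frac14A_j\preceq H_v\preceq8A_j$.

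*The induction.* Relation (5) holds at $j=L$. Assume it at level $j$. By Lemma 6(i) with threshold $1/(2L)$, we have $\kappa^{-1}A_{j-1}\preceq\tilde A_{j-1}\preceq\kappa A_{j-1}$, except with probability $\delta'$.

The spectrum of $S=\theta B_j\tilde A_{j-1}$ then lies in $[h/(1+h),1/(1+h)]$. So the spectrum of $\kappa B_{j-1}\tilde A_{j-1}=4S(I-S)$ lies in $[4h/(1+h)^2,1]$. Comparing $\tilde A_{j-1}$ with $A_{j-1}$ gives (5) at level $j-1$. Moreover,
$$a_{j-1}^{-1}\le\kappa^4(1+3h)\,a_j^{-1}\le\kappa^4(a_j^{-1}+1).$$
It follows that $a_j^{-1}\le e^4(L+2)$ for all $j$, and so $J=O(L\log(1/\zeta))$.

*The cost.* Let $U_j$ be the union of the subsamples defining $\tilde A_j,\dots,\tilde A_{L-1}$. Note that $\min(x,x^\gamma)\le x^{\bar\gamma}$ for $x>0$. Lemma 5 and the Chernoff bound therefore give
$$|U_j|=\tilde O\big(1+D(4^{-j}N)^{\bar\gamma}\big),$$
with failure probability $\delta'$ per level.

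By induction, $B_j$ lives on $U_j$. To apply it to $u$, store each intermediate function as a pair $(c,\alpha')$ standing for $cu+\Phi_{U_j}^*\alpha'$. Its values on $U_j$ cost one kernel product on $U_j$. These values suffice to apply $B_{j+1}$ or $\tilde A_j$. So one application of $B_j$ needs two applications of $B_{j+1}$ and $\tilde O(D(1+|U_j|))$ further work.

Since $2^i4^{-i\bar\gamma}\le1$ and $2^L=O(\sqrt{DN})$, any $B_j$ can be applied in time
$$\sum_{i=0}^L2^i\,\tilde O\big(D+D^2(4^{-i}N)^{\bar\gamma}\big)=\tilde O(D^2N^{\bar\gamma}).$$
The operator $Z$ lives on $U_j\cup\operatorname{supp}v$, and the same bookkeeping gives the cost in (ii). Algorithm 1 uses $\tilde O(1)$ such solves on the full data. Its failure probabilities sum to at most $\delta$. ∎

### E Proof of Theorem 8

Let $\mathcal E$ be the event that all $P+1$ subsamples satisfy $\|\Delta\|\le1/2$. By Lemma 6(i), $\mathbb P(\mathcal E)\ge19/20$. Fix $d$. We first analyze the estimator with the exact matrices $R_p=R_{v^p}$.

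*Subsampling error.* Given the subsamples, the mean of the estimator telescopes to $\operatorname{tr}(R_PC_d)$. By Lemma 6(iii),
$$\mathbb E\,1_{\mathcal E}\,|\operatorname{tr}((R_P-R_{tw})C_d)|\le3c_+\sqrt{M/\rho_P}\le\epsilon/100.$$

*Probing error.* Put $T_p=R_p-R_{p-1}$. Write $f_d=Az$ and $f_0=A'z$, with $z$ standard normal. Given the subsamples,
$$\operatorname{Var}(f_d^TT_pf_0)\le2\|A^TT_pA'\|_F^2=2\operatorname{tr}(T_pC_dT_pC_0)\le2c_+^2\|K^{1/2}T_pK^{1/2}\|_F^2.$$
For $p\ge1$, compare both $R_p$ and $R_{p-1}$ with $R_{tw}$. Lemma 6(ii) bounds the expectation of the last squared norm on $\mathcal E$ by $24M/\rho_p$. For $p=0$, we use $\|I-H_{tw}^{-1}\|_F^2\le M$ and obtain the bound $2M+8M/\rho_0$. Both bounds are at most $3M2^{-p}$.

The expected conditional variance of the estimator on $\mathcal E$ is therefore at most
$$\sum_{p=0}^P\frac{6c_+^2M2^{-p}}{q_p}=6c_+^2M2^{-P}\le(3\epsilon/100)^2.$$

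*Solver error.* On $\mathcal E$, Theorem 7(ii) applies to each $v^p$. With $V_p=\operatorname{diag}(v^p)$,
$$|f_d^T(\hat R_p-R_p)f_0|\le\zeta\|V_p^{1/2}f_d\|\,\|V_p^{1/2}f_0\|.$$
Since $\mathbb Ev^p=tw$, the right side has mean at most $2\zeta c_+DN$. Over all levels, this adds at most $4(P+1)\zeta c_+DN=\epsilon/100$ to the mean error.

The mean absolute error on $\mathcal E$ is thus at most $\epsilon/20$. By Markov's inequality, a run has error above $\epsilon$ with probability at most $1/10$.

*Cost.* Drawing the subsamples costs $\tilde O(n)$. We have $\mathbb E|\operatorname{supp}v^p|\le32\rho_pM$, and one pair of solves serves all $d$. The remaining expected cost is
$$\sum_pq_p\,\tilde O\big(D2^pM+D^2N^{\bar\gamma}\big)=\tilde O\big(2^P(DM+D^2N^{\bar\gamma})\big)=\tilde O\big(D^3N^{\gamma+\bar\gamma}/\epsilon^2\big).$$
Stopping long runs raises the failure probability to at most $1/5$. Hoeffding's inequality for the median and a union bound over $d$ complete the proof. ∎

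### F Proof of Theorem 1

*Changing the kernel.* Put $A=W^{1/2}KW^{1/2}$. An error of $\eta$ in each $k_d$ changes $A$ and $(I+A)^{-1}$ by at most $DN\eta$ in norm. It changes $\log\det(I+A)$ by at most $nDN\eta$.

The remaining kernel-dependent terms of $\mu$, $s$, $l$ and (4) are $k(x,x)$ and traces or products of a bounded number of factors. These factors are $(I+A)^{-1}$, $W^{1/2}Y$, $W^{1/2}k(X,x)$, $W^{1/2}K_dW^{1/2}$ and $W^{1/2}K_d^+W^{1/2}$. So each term changes by at most $\eta$ times a polynomial in $n,D,N$ and $\|W^{1/2}Y\|$, uniformly in $x$.

For the exact kernel, $s(x)\ge k(x,x)/\|H_w\|\ge1/(1+N)$, so relative errors in $s$ are controlled too. Hence an $\eta$ with $\log(1/\eta)=\tilde O(1)$ suffices, and we may work with the sparse kernels. Run Algorithm 1.

*Part (b).* By Theorem 7,
$$\|W^{-1/2}(\hat\alpha-\alpha)\|\le\zeta\|W^{1/2}Y\|,\qquad \|\hat\alpha-\alpha\|_1\le\zeta\sqrt N\,\|W^{1/2}Y\|. \tag{14}$$
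An inverse polynomial $\zeta$ gives the bound for $\hat\mu$. Replacing $Y$ by $k(X,x)$ gives $s(x)$.

For half-integer $\nu$, the one-sided derivatives of $k_d$ are bounded. The same two solves then give
$$\partial_d\mu(x)=\partial_dk(x,X)\alpha,\qquad \partial_ds(x)=-2\,\partial_dk(x,X)R_wk(X,x).$$
For other $\nu>1/2$, put $a=\min(1,\nu-1/2)$. The spectral density has a finite moment of order $1+a$, so the derivative of the exact $k_d$ is $a$-Hölder. The exact $\partial_d\mu$ and $\partial_ds$ are then $a$-Hölder with polynomially bounded constants. Difference quotients with an inverse polynomial step approximate them to error $\epsilon/2$. The extra accuracy needed in the function values changes only logarithmic factors.

*Part (a).* The terms containing $\alpha$ in (1) and (4) follow from (14) and kernel products. Theorem 8 gives the traces.

Let $\lambda_i$ be the eigenvalues of $A$. The integrand in (8) equals
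$$\sum_i\frac{e^y}{1+e^y}\cdot\frac{\lambda_i}{1+\lambda_i+e^y}.$$
Substituting $u=e^y$ shows that its integral is $\sum_i\log(1+\lambda_i)$, which proves (8).

For $|\operatorname{Im}y|<1$ we have $\operatorname{Re}e^y>0$. Both denominators then have modulus at least $\max(1,|e^y|)$, so the integrand is bounded by $2DNe^{-|\operatorname{Re}y|}$. Take $\Lambda=\lceil\log(CDN/\epsilon)\rceil$. By (T), the trapezoidal rule with step $1/\Lambda$, restricted to $|y|\le\Lambda$, has error at most $\epsilon/4$. It has $O(\Lambda^2)$ nodes and total weight at most $2\Lambda+1$. Apply Theorem 8 at each node with error $\epsilon/(8\Lambda+4)$, and divide $\delta$ among the nodes.

*Part (c).* Choose $\zeta$ so that the factor in (12) is at most $1+\epsilon/4$. The vector $\xi$ has at most $Dbn$ entries. It therefore has at most $(en)^{Db}$ subvectors of length $Db$, after padding with zeros if necessary.

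Whiten each subvector on the range of its covariance, apply (G), and take a union bound. With the stated $r$, every subvector has empirical second-moment matrix between $1-\epsilon/4$ and $1+\epsilon/4$ times its covariance. Every $\psi(x)$ is supported on one of these subvectors. Since
$$\operatorname{Var}g(x)=\operatorname{Var}(\psi(x)^T\xi)+\operatorname{Var}e(x),$$
the bound for (9) holds at all $x$ simultaneously.

Preparation takes $r$ solves. A query takes $D$ evaluations of the one-dimensional $\psi$ and $\operatorname{Var}e$, and $O(rDb)$ further operations. ∎

### G Proof of Theorem 2

Fix a small $\chi>0$, and run every subroutine with $\delta=1/n$. By Lemma 3, a kernel product or a prior draw on all the data costs $O(n)$.

*Crude scores.* We adapt the uniform sampling argument of Cohen et al. (2015). Put each index in a set $S$ independently with probability $n^{-\chi}$. Let $w_S$ be $w$ restricted to $S$, and write $s_S=s_{w_S}\ge s$. With probability $1-o(1)$, Algorithm 1 on $S$ succeeds in time $\tilde O(n^{1-\chi}+\sqrt n)=o(n)$.

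Generate $r=\lceil4/\chi\rceil$ draws (7) for $w_S$, with variance between $s_S$ and $2s_S$. Evaluating them on all of $X$ costs $O(n)$. Put
$$u_i=n^\chi w_i\max_{a\le r}g_a(x_i)^2.$$
Then $\mathbb P(u_i<\tau_i(w))\le n^{-\chi r/2}\le n^{-2}$, so all scores are valid with probability $1-o(1)$.

The rank-one update formula gives $s_S(x_i)\le(1+D\sigma_y^{-2})\,s_{S\cup\{i\}}(x_i)$. The last variance is independent of the event $i\in S$. By Lemma 5,
$$n^{-\chi}\,\mathbb E\sum_iw_is_{S\cup\{i\}}(x_i)=\mathbb E\,m(w_S)=O(n^\gamma).$$
So $\sum u_i$ has mean $O(n^{\gamma+2\chi})$ on the event that Algorithm 1 succeeds. Hence $\sum u_i\le n^{\gamma+3\chi}$ with probability $1-o(1)$.

*Compression.* Subsample $w$ with these scores at a rate $\rho\ge n^\chi$, and call the result $v$. By Markov's inequality and Lemma 6(i), with probability $1-o(1)$,
$$|\operatorname{supp}v|\le\rho n^{\gamma+4\chi},\qquad \sum_iv_i\le n^{1+\chi},\qquad \|\Delta\|\le3\sqrt{(\log n)/\rho}.$$
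We treat $v$ as a new, smaller data set.

*Part (b).* Take $\rho=n^{1/4}$ and $\zeta=n^{-1/9}$, so that $\|\Delta\|\le\zeta$ for large $n$. Theorem 7 builds and applies the operator $Z$ for this data set in $o(n)$ time. The spectrum of $(1-\zeta)ZH_w$ lies in $[1-3\zeta,1]$. So $O(1)$ Richardson steps with preconditioner $(1-\zeta)Z$ reach any fixed inverse polynomial tolerance. Each step costs $O(n)$, because $Z$ lives on $\operatorname{supp}v$. We conclude as in (14).

*Part (a).* Part (b) handles the terms containing $\alpha$. For the others, take $\rho=n^{\gamma+2c+\chi}$. By Lemma 6(iii) and Markov's inequality, replacing $w$ by $v$ changes the traces and $\log\det H_w$ by $o(n^{-c})$, with probability $1-o(1)$. Computing them for $v$ costs
$$\tilde O\big(n^{2\gamma+2c+5\chi}+n^{(1+\chi)(\gamma+1/2)+2c}\big).$$
This is $o(n)$ for small $\chi$, since $2c<1/2-\gamma$.

*Part (c).* Take $\rho=n^{2c+\chi}$. Then $s_v/s=1+o(n^{-c})$ uniformly in $x$. Theorem 1(c) for $v$ costs
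$$\tilde O\big(n^{\gamma+4c+5\chi}+n^{2c+(1+\chi)/2}\big).$$
This is $o(n)$ for small $\chi$, since $4c<1-\gamma$. ∎

### H Proof of Theorem 9

Given the past, $\mathcal G(x)\sim\mathcal N(\mu(x),s(x))$. Union bounds show that, with probability at least $1-3\delta$, the following all hold:

- Every execution of step 1 succeeds.
- In every epoch, $|\mathcal G-\mu|\le\sqrt{\beta s}$ on $\mathcal X$.
- Every noise variable is at most $\sigma_y\sqrt\beta$ in absolute value.

In particular, all observations are $O(\sqrt\beta)$.

A completed epoch increases $\log\det H_w$ by $\log(1+rs(x)/\sigma_y^2)\ge\log(5/3)$. By Lemma 5,
$$\log\det H_w=\int_0^1m(tw)\,\frac{dt}t=O(T^\gamma).$$
So there are $E=O(T^\gamma)$ epochs, and at most $E$ stored observations. By Theorem 1, each update costs $\tilde O(E+\sqrt T)$. Since $\gamma\le1/2$, the total is $\tilde O(T^{1/2+\gamma})$.

Let epoch $e$ take $r_e$ samples at a point with estimated variance $\hat s_e$. Since $s\le2\hat s$, the selection rule bounds the regret of each of these samples by $2\sqrt{2\beta\hat s_e}+2/T$. Also $r_e\hat s_e\le\sigma_y^2+2D$. By the Cauchy–Schwarz inequality, the cumulative regret is at most
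$$2+2\sqrt{2\beta TE(\sigma_y^2+2D)}=O\big(\sqrt\beta\,T^{(\nu+1)/(2\nu+1)}\big).\qquad∎$$
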